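\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\DeclareMathOperator{\poly}{poly}

\title{\bfseries Deterministic Distributed Coloring in Near-Logarithmic Time\\
on Low-Diameter Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
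We give a deterministic \CONGEST algorithm for $(\mathit{degree}+1)$-list
coloring that takes $O(D\cdot\log n\cdot(\log\log\Delta)^2)$ rounds on a
connected $n$-node network of diameter $D$ and maximum degree $\Delta$, where
identifiers and colors have $O(\log n)$ bits. Bamberger, Kuhn, and Maus
[PODC 2020] proved the bound $O(D\cdot\log n\cdot\log^2\Delta)$ for a color
space of size $\poly\Delta$. Our bound is also smaller than the later
$O(\log n\cdot\log^2\Delta)$ bound of Ghaffari and Kuhn [FOCS 2021] whenever
$D=o((\log\Delta/\log\log\Delta)^2)$. On networks of constant diameter, it
reduces their $O(\log^3 n)$ rounds to $O(\log n\cdot(\log\log n)^2)$.

The algorithm uses only local broadcasts and polynomial-time computation. If
$D\le\poly\log\log n$, it takes $\log n\cdot\poly\log\log n$ rounds even with
one-bit messages. For one-bit messages this is optimal up to the
$\poly\log\log n$ factor, when identifiers come from a range of size $n^3$ and
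nodes do not initially know the identifiers of their neighbors.
\end{abstract}

\section{Introduction}

We consider a network of $n$ processors whose links form a connected graph
$G=(V,E)$ of diameter $D$. Every node has a unique identifier of $O(\log n)$
bits. The nodes work in synchronous rounds, and in one round a node may compute
locally and send one message over each incident edge. The \LOCAL model puts no
limit on the length of a message, while the \CONGEST model allows $O(\log n)$
bits~\cite{Lin92,Pel00}. The cost of an algorithm is the number of rounds until
every node knows its own output.

\paragraph{Distributed Graph Coloring.}
In the $(\mathit{degree}+1)$-list coloring problem, every node $v$ holds a list
$L(v)$ of at least $\deg(v)+1$ colors from a color space of size $C$. It has to
output a color from its list that differs from the outputs of its neighbors.
Coloring a graph of maximum degree $\Delta$ with $\Delta+1$ colors is a special
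case. We assume throughout that $C\le\poly n$.

Bamberger, Kuhn, and Maus~\cite{BKM20} solved this problem deterministically in
\[
O\big(D\cdot\log n\cdot\log C\cdot(\log\Delta+\log\log C)\big)
\]
\CONGEST rounds, which is $O(D\cdot\log n\cdot\log^2\Delta)$ for
$C\le\poly\Delta$. Ghaffari and Kuhn~\cite{GK21} then removed the dependence on
the diameter and obtained $O(\log n\cdot\log^2 C)$ rounds. For large $\Delta$,
the recent account in~\cite{FK26} still lists their algorithm as the fastest
deterministic one in \CONGEST. A network of constant diameter has
$\Delta=n^{\Omega(1)}$, so both bounds are cubic in $\log n$ there. We show that
nearly logarithmic time is enough on such networks.

\subsection{Our Contributions in \CONGEST}

Our main result replaces the factor $\log^2\Delta$ in the theorem
of~\cite{BKM20} by $(\log\log\Delta)^2$, for every color space of polynomial
size. In all bounds we take $\Delta\ge4$, rounding it up if necessary.

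\begin{theorem}\label{thm:main}
On a connected $n$-node network of diameter $D$, the
$(\mathit{degree}+1)$-list coloring problem with $C\le\poly n$ can be solved
deterministically in
\[
O\left(D\cdot\log n\cdot\Big(1+\frac{(\log\log\Delta)^3}{\log\log n}\Big)\right)
\;\le\; O\big(D\cdot\log n\cdot(\log\log\Delta)^2\big)
\]
\CONGEST rounds with polynomial local computation. The graph to be colored may
be any subgraph of the network. In that case the degrees and $\Delta$ are those
of the subgraph, and $D$ is still the diameter of the network.
\end{theorem}

The bound improves on that of~\cite{BKM20} for every $D$ as $\Delta$ grows. It
improves on that of~\cite{GK21} for $D=o((\log\Delta/\log\log\Delta)^2)$, and
for constant $D$ it saves a factor $\log^{2-o(1)}n$. The gain is confined to
networks of small diameter. We do not improve the worst-case complexity over all
networks as a function of $n$ alone.

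\subsection{Our Contributions for Broadcasts and One-Bit Messages}

The algorithm needs less than the \CONGEST model offers. In \emph{broadcast}
\CONGEST, a node has to send the same $O(\log n)$-bit message to all its
neighbors. The \emph{broadcast congested clique} is the special case in which
the network is complete and the input is an arbitrary graph on its nodes.

\begin{corollary}[Broadcasts]\label{cor:broadcast}
Theorem~\ref{thm:main} holds in broadcast \CONGEST. In particular,
$(\mathit{degree}+1)$-list coloring with $C\le\poly n$ can be solved
deterministically in $O(\log n\cdot(\log\log\Delta)^2)$ rounds of the broadcast
congested clique.
\end{corollary}

We can also shorten the messages to a single bit at little cost.

\begin{theorem}[One-bit messages]\label{thm:bit}
On a connected $n$-node network of diameter $D$, a $(\mathit{degree}+1)$-list
coloring of the network itself, with $C\le\poly n$, can be computed
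deterministically with one-bit messages in
$O(D\cdot\log n\cdot(\log\log n)^3\cdot\log(D\log n))$ rounds.
\end{theorem}

A standard fooling argument shows that deterministic algorithms with one-bit
messages need $\Omega(\log n)$ rounds already for $D=3$, if identifiers come
from a range of size $n^3$ and are initially unknown to the neighbors
(Observation~\ref{obs:lower}). In this setting, Theorem~\ref{thm:bit} determines
the complexity on networks of diameter $\poly\log\log n$ up to a
$\poly\log\log n$ factor.

\subsection{Related Work}

\paragraph{Deterministic Distributed Coloring:}
Rozho\v{n} and Ghaffari~\cite{RG20} gave the first polylogarithmic-time
deterministic algorithm in \LOCAL, and \cite{BKM20} combined their network
decomposition with the diameter-time algorithm to obtain the first one in
\CONGEST. Ghaffari and Grunau~\cite{GG24} reached $\tilde O(\log^{5/3}n)$ rounds
in \LOCAL. For maximal matching, Brandt, Latypov, and Schneider~\cite{BLS27}
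recently reached $\tilde O(\log n)$ rounds in \LOCAL. The last two algorithms
use large messages. For small degrees, Fuchs and Kuhn~\cite{FK26} solve our
problem in $O(\sqrt\Delta\log(1+C/\Delta)+\log^*n)$ \CONGEST rounds.

\paragraph{Randomized Distributed Coloring:}
With randomization, $\poly\log\log n$ rounds suffice for
$(\mathit{degree}+1)$-list coloring in \CONGEST~\cite{HNT22} and for
$(\Delta+1)$-coloring in broadcast \CONGEST~\cite{FGH23}. Coloring with one-bit
messages was studied in~\cite{KOSS06}.

\paragraph{Coloring by Partitioning in the Congested Clique:}
The work closest to ours in technique splits the nodes and the colors into
matching buckets and sets a few nodes aside to create
slack~\cite{Par18,CFG19}. Czumaj, Davies, and Parter~\cite{CDP20} derandomized
this step with hash functions and applied it recursively. Coy, Czumaj, Davies,
and Mishra~\cite{CCDM23} handled unequal degrees with nested buckets whose size
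depends on the degree, and obtained a deterministic constant-round algorithm for
$(\mathit{degree}+1)$-list coloring. Our splitting step builds on these ideas.
These algorithms rely on all-to-all unicast communication: the deterministic
ones fix $\Theta(\log n)$ seed bits at once, and they collect subgraphs with
$O(n)$ edges at a single node. Neither operation is available to us.

\paragraph{Derandomization in the \CONGEST Model:}
Fixing a shared seed by conditional expectations over a BFS tree is due to
Censor-Hillel, Parter, and Schwartzman~\cite{CPS17} and is also the basis
of~\cite{BKM20}. Both papers fix several bits at a time in the congested clique.
Polynomial fingerprints were used to cope with large color spaces
in~\cite{HKMT21}. We borrow four further ideas. Avoiding the whole candidate set
of a neighbor goes back to~\cite{Lin92,Bar16}. Moving the cut points of a
partition is the shifting technique~\cite{HM85}. Our weights are updated
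multiplicatively, as in~\cite{LW94}. A recursion in which the expensive steps
have a small failure fraction, and are therefore repeated rarely, appears
in~\cite{GG24}.

\subsection{Our Approach in a Nutshell}

\paragraph{Counting seed bits.}
Say that an algorithm makes $f$ units of \emph{progress} if it leaves at most a
$2^{-f}$ fraction of the nodes uncolored. We need about $\log n$ units. A color
trial makes constant progress and uses a seed of at least $\log\Delta$ bits, and
all these bits have to be fixed by global communication. Our aim is to spend
only $\poly\log\log n$ seed bits per unit.

Suppose first that all lists have size $2^j$. With $O(j+\log\log n)$ seed bits
we can hash nodes and colors into buckets so that all but a $2^{-\Omega(j)}$
fraction of the nodes obtain a valid instance with lists of size about
$2^{j/2}$. As so few nodes drop out, we can make $\Omega(j)$ units of progress
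inside the buckets before we have to choose new ones. The long seed thus pays
for a proportional amount of progress. Inside the buckets we would like to argue
in the same way, with shorter seeds.

\paragraph{Separating the list sizes.}
The difficulty is that list sizes differ, and they drift apart again after every
partial coloring. Nodes with different list sizes need different numbers of
buckets. Handling the sizes in even two successive groups would double the
running time on every level of the recursion.

We cut the axis of logarithmic list sizes into bands and let the nodes close to
a cut stay idle. Each of the other nodes deletes from its list the entire
buckets of its neighbors in higher bands. Because of the idle gap, this costs a
negligible part of the list. It also eliminates all conflicts between bands, so
a single recursive call serves all bands together.

\paragraph{Keeping nodes from staying idle.}
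A node could avoid being colored if its list size followed the cuts. We prevent
this by moving the cuts upwards, while list sizes move downwards. The nodes set
aside for slack also keep a list from shrinking so fast that it reaches the next
cut, except in rare events. We reweight the nodes so that each rare event pays
for one idle phase. Then $b$ recursive calls with progress $f$ yield progress
$(b-2)f$. For $b\approx\log\log\Delta$, the loss over the whole recursion is a
constant factor.

\section{Degree+1 List Coloring with Few Seed Bits}\label{sec:main}

Logarithms are binary, $[N]:=\{0,\dots,N-1\}$, and $\lambda:=\log\log n$. We
assume that $n$ exceeds a suitable constant. Identifiers and colors lie in $[N]$
for some $N\le\poly n$, and we identify a node with its identifier. In $O(D)$
initial rounds, the nodes exchange identifiers, build a BFS tree of the network,
and learn $n$, $N$, $\Delta$, and the depth of the tree~\cite{Pel00}. The
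duration of every later step depends only on these values.

An \emph{instance} is a pair $(H,L)$, where $H$ is a subgraph of the network and
$|L(v)|\ge\deg_H(v)+1$ for all $v\in V(H)$. We write $\Gamma(v)$ for the set of
neighbors of $v$ in $H$. The instance has \emph{scale} $j\in\mathbb N$ if all
lists have size at most $2^j$. A \emph{partial coloring} gives some nodes a
color from their lists such that no edge of $H$ is monochromatic.

After a partial coloring, the \emph{residual instance} is obtained by removing
each colored node $u$ and deleting its color from the lists of its neighbors. We
use only two facts about this update: the color of $u$ is absent from these
lists afterwards, and $u$ causes at most one deletion in each of them. In
particular, the residual instance is an instance of the same scale.

Nodes carry positive integer weights $w(v)$, and $w(U):=\sum_{v\in U}w(v)$. A
partial coloring has \emph{progress} $F$ if the uncolored nodes have total
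weight at most $2^{-F}w(V(H))$. The following lemma is the core of the paper.

\begin{lemma}\label{lem:key}
Given an instance of maximum degree at most $\Delta$, weights of size at most
$\poly n$, and an integer $F\ge1$, a partial coloring with progress $F$ can be
computed deterministically in
\[
O\big(D\cdot(F+\log\Delta)\cdot(1+(\log\log\Delta)^3/\lambda)\big)
\]
\CONGEST rounds, with polynomial local computation per round.
\end{lemma}

Theorem~\ref{thm:main} is an immediate consequence.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:key} with unit weights and $F=\lfloor\log n\rfloor+1$. The
number of uncolored nodes is at most $2^{-F}n<1$.
\end{proof}

\paragraph{Outline:}
Section~\ref{sec:random} describes two randomized steps, a color trial and a
splitting step. In both, a node can tell without communication which seeds are
bad for it. Section~\ref{sec:derand} finds seeds that are bad for little weight.
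Section~\ref{sec:recursion} builds the recursion and proves
Lemma~\ref{lem:key}.

\subsection{Trying Colors and Splitting Lists: Randomized Algorithms}
\label{sec:random}

We use a standard family of hash functions.

\begin{lemma}\label{lem:hash}
For every integer $s\ge1$, a random function $g:[N]\to\{0,1\}^s$ with the
following property can be generated from $O(s+\lambda)$ uniform bits. For every
$X\subseteq[N]$ with $|X|\le2^s$ there is an event $\calE_X$ of probability at
least $1-2^{-s}$, conditioned on which the values $g(x)$, $x\in X$, are uniform
and $3$-wise independent.
\end{lemma}

\begin{proof}
Let $\nu=\lceil\log N\rceil$ and let $\mathbb F$ be the field of order
$2^{3s+\lceil\log\nu\rceil}$. For $x\in[N]$, let $Q_x$ be the polynomial over
$\mathbb F$ of degree less than $\nu$ whose coefficients are the bits of $x$.
The seed consists of $\alpha,a_0,a_1,a_2\in\mathbb F$. The value $g(x)$ consists
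of the first $s$ bits of $a_0+a_1Q_x(\alpha)+a_2Q_x(\alpha)^2$.

Let $\calE_X$ be the event that the values $Q_x(\alpha)$, $x\in X$, are
distinct. It depends only on $\alpha$ and fails with probability at most
$|X|^2\nu/|\mathbb F|\le2^{-s}$. For each $\alpha$ in this event we evaluate a
uniformly random polynomial of degree at most $2$ at distinct points, which
gives uniform, $3$-wise independent values.
\end{proof}

Both steps draw two independent functions from this family: $\psi$ is applied to
nodes and $\chi$ to colors. Once a node $v$ has chosen a prefix length $t(v)$,
its \emph{bucket} is
\[
Z(v):=\{c\in[N] : \chi(c)\text{ and }\psi(v)
\text{ agree in their first $t(v)$ bits}\}.
\]
Given the seed and $t(v)$, every neighbor of $v$ knows $Z(v)$, although it does
not know $L(v)$.

We always choose $s$ at least as large as the scale. When analyzing a node $v$,
we let $\calE(v)$ be the intersection of $\calE_{\Gamma(v)\cup\{v\}}$ for $\psi$
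and $\calE_{L(v)}$ for $\chi$. Thus $\Pr[\calE(v)]\ge1-2^{1-s}$, and $\psi(v)$
is uniform given $\calE(v)$. Conditioned on $\calE(v)$ and on any value of
$\psi(v)$, the following holds.
\begin{itemize}
\item[$(\ast)$] The values $\psi(u)$, $u\in\Gamma(v)$, are uniform and pairwise
independent. So are the values $\chi(c)$, $c\in L(v)$. The two collections are
independent of each other.
\end{itemize}

\paragraph{The color trial.}
On an instance of scale $j$, let $s=j+5$ and $t(v)=\lceil\log|L(v)|\rceil+1$.
Node $v$ \emph{succeeds} if $L(v)\cap Z(v)\ne\emptyset$ and there is no
$u\in\Gamma(v)$ for which $\psi(u)$ and $\psi(v)$ agree in their first $t(v)$
bits. A node that succeeds takes the smallest color of $L(v)\cap Z(v)$.

\begin{lemma}\label{lem:trial}
For every seed, the color trial produces a partial coloring. Each node succeeds
with probability at least $1/10$.
\end{lemma}

\begin{proof}
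Suppose that two neighbors $u$ and $v$ succeed, where $t(u)\ge t(v)$. Then
$\psi(u)$ and $\psi(v)$ differ within their first $t(v)$ bits, so $Z(u)$ and
$Z(v)$ are disjoint.

For the probability, put $\mu=|L(v)|2^{-t(v)}\in(1/4,1/2]$ and condition as in
$(\ast)$. By inclusion-exclusion, $L(v)\cap Z(v)$ is nonempty with probability
at least $\mu-\mu^2/2\ge7/32$. By a union bound, no neighbor agrees with $v$
with probability at least $1-\mu\ge1/2$. The first event depends only on $\chi$
and the second only on $\psi$. Hence $v$ succeeds with probability at least
$\frac{15}{16}\cdot\frac7{64}>\frac1{10}$.
\end{proof}

\paragraph{The splitting step.}
This step has three integer parameters: an accuracy $f\ge1$, a period $P$, and
an offset $o$ with $1\le o\le P$. On an instance of scale $j$, we set
\[
\eps:=2^{-(2f+2)},\qquad k:=6f+12,\qquad s:=2j+k,
\qquad\text{so that}\qquad 2^{-k}=\eps^3/64 .
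\]
The \emph{height} of a node is the real number $x(v):=\log|L(v)|$. The
\emph{cuts} are the integers $o,\,o+P,\,o+2P,\dots$. A node is \emph{idle} if
its height is at distance less than $k$ from some cut, and \emph{active}
otherwise. For an active node $v$, let $t(v)$ be the largest cut that is at most
$x(v)$, and let $t(v)=0$ if there is none. None of this depends on the seed. For
all active nodes $u$ and $v$ we have
\begin{align}
&x(v)\le t(v)+P, \label{eq:upper}\\
&x(v)\ge t(v)+k \quad\text{if } t(v)>0, \label{eq:lower}\\
&x(v)\le t(u)-k \quad\text{if } t(u)>t(v). \label{eq:gap}
\end{align}
For \eqref{eq:gap}, note that $t(u)$ is then a cut above $x(v)$ and that $v$ is
not idle.

\begin{algorithm}[H]
\caption{Randomized Splitting}\label{alg:split}
\begin{algorithmic}[1]
\State Every node tells its neighbors whether it is active, and if so, its value
$t(v)$.
\State Draw $\psi,\chi:[N]\to\{0,1\}^s$ from a shared seed.
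\State A node $v$, active or idle, \emph{rests} if the last $2f+2$ bits of
$\psi(v)$ are zero.
\For{each active node $v$ in parallel}
\State $\Gamma^+(v):=\{u\in\Gamma(v): u\text{ is active and }t(u)>t(v)\}$
\State $L'(v):=\big(L(v)\cap Z(v)\big)\setminus\bigcup_{u\in\Gamma^+(v)}Z(u)$
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{rival} of an active node $v$ is an active neighbor $u$ that does not
rest, has $t(u)=t(v)$, and whose value $\psi(u)$ agrees with $\psi(v)$ in the
first $t(v)$ bits. Let $d'(v)$ be the number of rivals of $v$. Since
$t(v)\le j$, the bits that determine buckets and rivals' prefixes are disjoint
from the bits that determine resting.

\begin{definition}\label{def:good}
A node $v$ is \emph{good} for a seed if the following conditions hold, and
\emph{bad} otherwise.
\begin{enumerate}
\item[(G1)] Node $v$ does not rest.
\item[(G2)] The function $\chi$ is injective on $L(v)$.
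\item[(G3)] If $|L(v)|>2^k$, then at most $(1-\eps/2)|L(v)|$ neighbors of $v$ do
not rest.
\item[(G4)] If $v$ is active, then $d'(v)<\min\{|L'(v)|,2^P\}$.
\end{enumerate}
The \emph{split instance} consists of the good active nodes. Two of them are
adjacent if they are rivals, and the list of $v$ consists of the $d'(v)+1$
smallest colors of $L'(v)$.
\end{definition}

After line~1 of Algorithm~\ref{alg:split}, a node can decide for every seed
whether it is good. In particular, $L'(v)$ and $d'(v)$ do not depend on whether
the neighbors of $v$ are good. Condition (G2) is needed only in
Section~\ref{sec:models}.

\begin{lemma}\label{lem:split}
The following holds for every seed.
\begin{enumerate}
\item[(a)] The split instance is an instance of scale $\min\{j,P\}$.
\item[(b)] Every partial coloring of the split instance is a partial coloring of
$(H,L)$.
\item[(c)] When such a coloring is applied to $(H,L)$, the height of every good
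uncolored node drops by at most $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the split instance, $v$ has degree at most $d'(v)$. By (G4), its list exists
and has size at most $2^P$. The list is also a subset of $L(v)$. This
proves~(a).

For (b), let $u$ and $v$ be good active nodes that are adjacent in $H$ but are
not rivals, and let $t(u)\ge t(v)$. If $t(u)>t(v)$, then $L'(u)\subseteq Z(u)$
and $L'(v)\cap Z(u)=\emptyset$. If $t(u)=t(v)$, then $\psi(u)$ and $\psi(v)$
differ within the first $t(v)$ bits, because neither node rests, and so
$Z(u)\cap Z(v)=\emptyset$. In both cases $u$ and $v$ cannot receive the same
color.

For (c), a node with $|L(v)|\le2^k$ has height at most $k$, and its list stays
nonempty. Now let $|L(v)|>2^k$. Resting nodes are not colored, so by (G3) node
$v$ keeps at least $(\eps/2)|L(v)|\ge2^{-k}|L(v)|$ colors.
\end{proof}

\begin{lemma}\label{lem:bad}
Every node is bad with probability at most $2^{-2f-1}$.
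\end{lemma}

\begin{proof}
Fix $v$, let $a=|L(v)|>|\Gamma(v)|$, and condition on $\calE(v)$. Then (G1)
fails with probability $\eps$. For the other conditions we also fix $\psi(v)$
and use $(\ast)$. Recall that the variance of a sum of pairwise independent
indicators is at most its mean.

Condition (G2) fails with probability at most $a^22^{-s}\le2^{-k}$. The number
of neighbors that do not rest has mean at most $(1-\eps)a$. If $a>2^k$,
Chebyshev's inequality therefore shows that (G3) fails with probability at most
$4/(\eps^2a)\le4\eps^{-2}2^{-k}$.

For (G4), assume that $v$ is active. Write $t=t(v)$, $\mu=a2^{-t}$, and
$d^+=|\Gamma^+(v)|$. By \eqref{eq:upper} we have $\mu\le2^P$. Let
$X=|L(v)\cap Z(v)|$, and let $Y=X-|L'(v)|$ be the number of colors that $v$
gives up for the nodes in $\Gamma^+(v)$. For $c\in L(v)$ and
$u\in\Gamma^+(v)$, the values $\chi(c)$ and $\psi(u)$ are independent and
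uniform. Hence, by \eqref{eq:gap},
\[
\Pr[c\in Z(v)\cap Z(u)]=2^{-t}\cdot2^{-t(u)}\le2^{-t}\cdot2^{-k}/a .
\]
Summing over $c$ and $u$ gives
\begin{equation}\label{eq:deleted}
E[Y]\le d^+\,2^{-t}\,2^{-k}\le\mu\,2^{-k}.
\end{equation}

\emph{Case $t=0$.} Here $X=\mu=a$. No node of $\Gamma^+(v)$ is a rival, so
$d'(v)<a-d^+\le2^P$. Thus (G4) holds whenever $Y\le d^+$. This is certain if
$d^+=0$. Otherwise it fails with probability at most $2^{-k}$, by
\eqref{eq:deleted} and Markov's inequality.

\emph{Case $t>0$.} Here $\mu\ge2^k$ by \eqref{eq:lower}. Both $X$ and $d'(v)$
are sums of pairwise independent indicators, with $E[X]=\mu$ and
$E[d'(v)]\le(1-\eps)\mu$. The inequalities of Chebyshev and Markov give
\[
\Pr\big[X<(1-\tfrac{\eps}4)\mu\big]\le\frac{16}{\eps^22^k},\qquad
\Pr\big[d'(v)>(1-\tfrac{3\eps}4)\mu\big]\le\frac{16}{\eps^22^k},\qquad
\Pr\big[Y>\tfrac{\eps}4\mu\big]\le\frac{4}{\eps2^k}.
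\]
If none of these events occurs, then $|L'(v)|\ge(1-\eps/2)\mu>d'(v)$ and
$d'(v)<\mu\le2^P$.

In both cases, (G4) fails with probability at most $36\eps^{-2}2^{-k}$. Finally,
$\calE(v)$ fails with probability at most $2\cdot2^{-k}$. In total, $v$ is bad
with probability at most
\[
\eps+(1+4+36+2)\,\eps^{-2}2^{-k}=\eps+\tfrac{43}{64}\eps\le2\eps=2^{-2f-1}.
\qedhere
\]
\end{proof}

\subsection{Choosing the Seeds Deterministically}\label{sec:derand}

We apply the method of conditional expectations on the BFS tree, as
in~\cite{CPS17,BKM20}. Approximate sums are short enough that one aggregation
can fix $\Theta(\lambda)$ bits.

\begin{lemma}\label{lem:seed}
Let $\ell=O(\log n)$ and let the weights be at most $\poly n$. Suppose that
every $v\in V(H)$ knows a set $B_v\subseteq\{0,1\}^\ell$ with
$|B_v|\le p\,2^\ell$. Then in $O(D(1+\ell/\lambda))$ rounds all nodes can learn
a seed $\sigma$ with
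\[
w(\{v:\sigma\in B_v\})\le1.05\cdot p\cdot w(V(H)).
\]
\end{lemma}

\begin{proof}
For a bit string $\pi$ of length at most $\ell$, let
\[
\Phi(\pi):=\sum_{v\in V(H)}w(v)\cdot
\Pr[\sigma\in B_v\mid\sigma\text{ starts with }\pi],
\]
where $\sigma$ is uniform. For the empty string, this is at most $p\,w(V(H))$.
We repeatedly extend the current prefix $\pi$ by $\beta=\lceil\lambda/2\rceil$
bits, or by fewer in the last step. Since $\Phi(\pi)$ is the average of $\Phi$
over the extensions, some extension has value at most $\Phi(\pi)$.

Let $D'\le D$ be the depth of the tree and $\delta=1/(21\ell(D'+1))$. For each
extension, a node adds its own term, if it has one, to the numbers received from
its children. It rounds the sum up to a floating-point number with relative
error at most $\delta$ and passes it to its parent. All terms are nonnegative,
so the root overestimates each value by a factor of at most
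$(1+\delta)^{D'+1}\le e^{1/(21\ell)}$. It selects an extension with the smallest
estimate and sends it down the tree. Over at most $\ell$ steps, $\Phi$ grows by
a factor of at most $e^{1/21}<1.05$. For a complete seed, $\Phi$ is the weight
that we want to bound.

Every nonzero number lies between $2^{-\ell}$ and $\poly n$, so its exponent has
$O(\lambda)$ bits. Its mantissa has $O(\log(1/\delta))=O(\lambda+\log D)$ bits.
The $2^\beta=O(\sqrt{\log n})$ numbers of one step can thus be packed into
$O(1+\log D)$ messages without splitting any number. With pipelining, a step
takes $O(D)$ rounds, and there are $\lceil\ell/\beta\rceil$ steps.
\end{proof}

In our applications, membership in $B_v$ can be tested in polynomial time. There
are only $\poly n$ seeds, so a node can compute its terms by enumeration.

\begin{corollary}\label{cor:base}
On an instance of scale $j=O(\log n)$ with weights at most $\poly n$, progress
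$f\ge1$ can be achieved in $O(D\cdot f\cdot(1+j/\lambda))$ rounds.
\end{corollary}

\begin{proof}
Let $B_v$ be the set of seeds for which $v$ does not succeed in the color trial.
It is determined by $L(v)$ and the identifiers of $v$ and its neighbors. By
Lemmas~\ref{lem:trial} and~\ref{lem:seed}, we find in $O(D(1+j/\lambda))$ rounds
a seed that leaves at most a fraction $1.05\cdot0.9<0.95$ of the weight
uncolored. We repeat this $O(f)$ times, each time on the residual instance.
\end{proof}

\subsection{Amplifying Progress through Recursion}\label{sec:recursion}

Fix integers $b\ge4$ and $f\ge b$, and let $k=6f+12$ and $P=3kb$.
Algorithm~\ref{alg:sweep} works on an instance of scale $j$. It uses a
subroutine $\calA$ that achieves progress $f$ on weighted instances of scale
$\min\{j,P\}$.

\begin{algorithm}[H]
\caption{Moving the Cuts}\label{alg:sweep}
\begin{algorithmic}[1]
\State Let $\tilde w$ be a private copy of the input weights $w$.
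\For{phase $q=1,\dots,b$}
\State Set up the splitting step on the current instance with accuracy $f$,
period $P$, and offset $2kq$.
\State Find a seed for which the bad nodes have at most a $2^{-2f}$ fraction of
the weight $\tilde w$.
\State Run $\calA$ on the split instance with weights $\tilde w$.
\State Apply the returned coloring to the current instance and pass to the
residual instance.
\State For each uncolored node $v$, multiply $\tilde w(v)$ by
$\begin{cases}
1&\text{if $v$ was good and idle,}\\
2^{f}&\text{if $v$ was good and active,}\\
2^{2f}&\text{if $v$ was bad.}
\end{cases}$
\EndFor
\end{algorithmic}
\end{algorithm}

The seed in line~4 is provided by Lemmas~\ref{lem:bad} and~\ref{lem:seed}. We
check the size assumptions of Lemma~\ref{lem:seed} when we choose the
parameters. The short lists of the split instance exist only inside the call to
$\calA$. In line~6, a list of the current instance loses colors only because of
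colored neighbors.

\begin{lemma}\label{lem:idle}
If a node is idle in two phases $q<q'$, then it is bad in one of the phases
$q,\dots,q'-1$.
\end{lemma}

\begin{proof}
Suppose that the node is good in all these phases. Let $x_i$ be its height at
the start of phase $i$, and let $y_i=x_i-2ki$. Heights never increase, so
Lemma~\ref{lem:split}(c) gives $2k\le y_i-y_{i+1}\le3k$ for $q\le i<q'$.
Therefore
\[
2k\le y_q-y_{q'}\le3k(b-1)=P-3k .
\]
Since the node is idle in phases $q$ and $q'$, each of $y_q$ and $y_{q'}$ is at
distance less than $k$ from a multiple of $P$. Their difference is then at
distance less than $2k$ from a multiple of $P$, which contradicts the displayed
bounds.
\end{proof}

\begin{lemma}\label{lem:sweep}
Algorithm~\ref{alg:sweep} computes a partial coloring with progress $(b-2)f$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:split}(a) and (b), the calls to $\calA$ are legal and the
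output is a partial coloring.

Consider one phase. Let $W$ be the total weight $\tilde w$ of the uncolored
nodes at its start, and let $W_{\rm idle}$, $W_{\rm act}$, and $W_{\rm bad}$ be
the shares of the good idle, the good active, and the bad nodes. We have
$W_{\rm bad}\le2^{-2f}W$, and $\calA$ leaves weight at most $2^{-f}W_{\rm act}$
uncolored in the split instance. After line~7, the uncolored nodes therefore
have total weight at most
\[
W_{\rm idle}+2^f\cdot2^{-f}W_{\rm act}+2^{2f}W_{\rm bad}\le2W .
\]
So the set $U$ of nodes that are uncolored at the end satisfies
$\tilde w(U)\le2^b\,w(V(H))$.

Now fix $v\in U$. Let $n_{\rm idle}$, $n_{\rm act}$, and $n_{\rm bad}$ count the
phases in which $v$ is good and idle, good and active, and bad. These numbers
add up to $b$. By Lemma~\ref{lem:idle}, any two phases of the first kind have a
bad phase between them, so $n_{\rm idle}\le n_{\rm bad}+1$. It follows that
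\[
n_{\rm act}+2n_{\rm bad}\ge n_{\rm act}+n_{\rm bad}+n_{\rm idle}-1=b-1,
\]
and hence $\tilde w(v)\ge2^{(b-1)f}w(v)$ at the end. Using $f\ge b$, we obtain
\[
w(U)\le2^{\,b-(b-1)f}\,w(V(H))\le2^{-(b-2)f}\,w(V(H)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $h=\lceil\log(\Delta+1)\rceil$. Every node first shortens its list to
$\deg_H(v)+1$ colors, so that the instance has scale $h$. Define
\[
b=\lceil\log h\rceil+4,\qquad f_i=b(b-2)^i,\qquad k_i=6f_i+12,\qquad
j_i=3k_ib\qquad(i\ge0).
\]
Let $r$ be the least index with $j_r\ge h$. Since $j_i\ge2^i$, we have $r\le b$.
Moreover $f_r=O(h)$: either $r=0$ and $f_r=b$, or
$f_r\le bf_{r-1}\le j_{r-1}<h$.

\paragraph{The recursion:}
For $i=0,\dots,r$ we define an algorithm $\calA_i$ that achieves progress $f_i$
on instances of scale $\min\{j_i,h\}$. Algorithm $\calA_0$ is given by
Corollary~\ref{cor:base}. For $i<r$, algorithm $\calA_{i+1}$ is
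Algorithm~\ref{alg:sweep} with $j=\min\{j_{i+1},h\}$, $f=f_i$, and
$\calA=\calA_i$. Its period is $P=j_i<h$, so the split instances have the scale
that $\calA_i$ requires. By Lemma~\ref{lem:sweep}, it achieves progress
$(b-2)f_i=f_{i+1}$.

The assumptions of Lemma~\ref{lem:seed} hold throughout a call to $\calA_r$.
All scales are at most $h$, and $k_i<h$ for $i<r$, so all seeds have
$O(h+\lambda)=O(\log n)$ bits. A call to $\calA_{i+1}$ multiplies its private
weights by at most $2^{2bf_i}$. If $r\ge1$, then
$\sum_{i<r}2bf_i\le4bf_{r-1}<h$. Hence no weight at any depth exceeds $2^h$
times the largest input weight.

\paragraph{Running time:}
Let $D\cdot T_i$ be the number of rounds of $\calA_i$, and let
$\tau_i=T_i/f_i$. Since $j_0=O(b^2)$, Corollary~\ref{cor:base} gives
$\tau_0=O(1+b^2/\lambda)$.

A phase of $\calA_{i+1}$ makes one call to $\calA_i$ and fixes one seed of
$O(j_{i+1}+\lambda)=O(b^2f_i+\lambda)$ bits. It needs $O(1)$ further rounds, in
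which nodes announce whether they are active, their value $t(v)$, whether they
are good, and their new color. Thus
$T_{i+1}\le b\,T_i+b\cdot O(1+b^2f_i/\lambda)$, and dividing by $f_{i+1}$ gives
\begin{equation}\label{eq:rec}
\tau_{i+1}\le\frac{b}{b-2}
\left(\tau_i+O\Big(\frac1{f_i}+\frac{b^2}{\lambda}\Big)\right),
\end{equation}
with a constant that does not depend on $i$. Because $b\ge4$ and $r\le b$, we
have $(b/(b-2))^r\le16$ and $\sum_i1/f_i\le1$. Therefore
$\tau_r=O(1+b^3/\lambda)$.

Finally, we run $\calA_r$ a total of $\lceil F/f_r\rceil$ times, each time on
the residual instance with the input weights. This achieves progress $F$ in at
most $D(F+f_r)\tau_r$ rounds. The lemma follows from $f_r=O(\log\Delta)$ and
$b=O(\log\log\Delta)$.
\end{proof}

\section{List Coloring with Broadcasts and One-Bit Messages}\label{sec:models}

The algorithm of Section~\ref{sec:main} communicates in two ways. It sends sums
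and seeds along the BFS tree, and it lets each node announce its own state to
its neighbors. We now implement both in weaker models.

\begin{proof}[Proof of Corollary~\ref{cor:broadcast}]
The BFS tree can be built by the usual flooding of the smallest identifier with
an echo for termination. For this, a node broadcasts its current root, its depth,
its parent, and whether its subtree is complete. A message for the parent is
broadcast and ignored by the other neighbors. Messages down the tree are the
same for all children, and announcements are the same for all neighbors. For the
broadcast congested clique, we have $D=1$ and let $H$ be the input graph.
\end{proof}

With one-bit messages, we cannot afford to send full colors after every color
trial. The recursive calls use short names for the colors instead.

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
We run the algorithm of Theorem~\ref{thm:main} with $H=G$. Its $O(D)$ initial
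rounds are simulated in $O(D\log n)$ one-bit rounds. Let $z=\lambda+\log D$.

In Lemma~\ref{lem:seed} we now take $\beta=1$. To fix one bit, every node
forwards two numbers of $O(z)$ bits to its parent, which takes $O(Dz)$ rounds
in total. In Section~\ref{sec:main} we charged $\Theta(D(1+\ell/\lambda))$
rounds for a seed of length $\ell$. The estimate obtained from \eqref{eq:rec}
therefore also bounds the total length of all seeds, by
\[
O\big(\lambda\cdot\log n\cdot(1+b^3/\lambda)\big)=O(\lambda^3\log n).
\]
So all seeds are fixed in $O(Dz\lambda^3\log n)$ rounds, which is the claimed
bound. It remains to show that a phase or color trial with a seed of length
$\ell$ can make its announcements in $O(Dz\ell)$ rounds. This is clear for the
status bits and for $t(v)$, so only the colors need attention.

Algorithm $\calA_r$ itself announces full colors. Its seeds have length
$\ell\ge h$. Since $\Delta$ bounds the degrees of the network, we have
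$n\le(\Delta+1)^D$. A color thus has $O(\log n)=O(Dh)=O(D\ell)$ bits.

Now consider a call to $\calA_i$ with $i<r$, and let $\chi$ be the color hash
function of the calling phase. Whenever this call updates its own residual
instance, a node that has taken color $c$ announces $\chi(c)$. Each neighbor in
the instance deletes the colors with this hash value from its list. This deletes
$c$ if it is present, and by (G2) it deletes at most one color. These are the
two properties of the update that our analysis uses. Each colored node knows its
actual color, so it can announce it again, under the appropriate name, when the
call returns.

A value of $\chi$ has $O(j_{i+1})=O(bj_i)$ bits, and the seeds of $\calA_i$ have
length $\ell\ge j_i$. As $b=O(\lambda)=O(z)$, the announcement takes $O(z\ell)$
rounds.
\end{proof}

We close with the lower bound mentioned in the introduction. The argument is the
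usual one for breaking symmetry across an edge, and we include it for
completeness.

\begin{observation}\label{obs:lower}
Let $n\ge4$ be even. Suppose that identifiers come from $[n^3]$ and that nodes
do not initially know the identifiers of their neighbors. Then every
deterministic $(\Delta+1)$-coloring algorithm with one-bit messages needs at
least $\log_3n$ rounds on some $n$-node tree of diameter $3$.
\end{observation}

\begin{proof}
Divide $[n^3]$ into $2n^2$ blocks of $n/2$ identifiers. For each block $X$, fix
a star on $X$ with a port numbering that leaves one spare port at the center.
Let $G_{X,Y}$ be the tree obtained by joining the centers of the stars of $X$
and $Y$ through their spare ports. It has diameter $3$ and maximum degree $n/2$.

Suppose that an algorithm colors all trees $G_{X,Y}$ with $X\ne Y$ in $T$
rounds. Run it for $T$ rounds on $G_{X,X}$, which consists of two copies of the
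same star. Where its behavior is undefined, complete it by an arbitrary fixed
rule. By symmetry, the two centers send each other the same symbol in every
round, namely $0$, $1$, or nothing. The \emph{signature} of $X$ consists of this
sequence and the output of the center, where all outputs other than a legal
color count as one value. There are at most $3^T(n/2+2)\le3^Tn$ signatures.

If $3^T<2n$, then two blocks $X\ne Y$ have the same signature. By induction on
the rounds, the two sides of $G_{X,Y}$ behave as they do in $G_{X,X}$ and
$G_{Y,Y}$. The two centers then output the same color or no legal color, a
contradiction.
\end{proof}

\begin{thebibliography}{KOSS06}

\bibitem[Bar16]{Bar16}
L.~Barenboim.
Deterministic $(\Delta+1)$-coloring in sublinear (in $\Delta$) time in static,
dynamic, and faulty networks.
\emph{J. ACM}, 63(5), 2016.

\bibitem[BKM20]{BKM20}
P.~Bamberger, F.~Kuhn, and Y.~Maus.
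Efficient deterministic distributed coloring with small bandwidth.
In \emph{PODC}, 2020. arXiv:1912.02814.

\bibitem[BLS27]{BLS27}
S.~Brandt, R.~Latypov, and P.~Schneider.
Deterministic distributed maximal matching in nearly-logarithmic time.
arXiv:2612.43798.

\bibitem[CCDM23]{CCDM23}
S.~Coy, A.~Czumaj, P.~Davies, and G.~Mishra.
Optimal (degree+1)-coloring in Congested Clique.
In \emph{ICALP}, 2023. arXiv:2306.12071.

\bibitem[CDP20]{CDP20}
A.~Czumaj, P.~Davies, and M.~Parter.
Simple, deterministic, constant-round coloring in the congested clique.
In \emph{PODC}, 2020. arXiv:2009.06043.

\bibitem[CFG+19]{CFG19}
Y.-J.~Chang, M.~Fischer, M.~Ghaffari, J.~Uitto, and Y.~Zheng.
The complexity of $(\Delta+1)$ coloring in congested clique, massively parallel
computation, and centralized local computation.
In \emph{PODC}, 2019.

\bibitem[CPS17]{CPS17}
K.~Censor-Hillel, M.~Parter, and G.~Schwartzman.
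Derandomizing local distributed algorithms under bandwidth restrictions.
In \emph{DISC}, 2017. arXiv:1608.01689.

\bibitem[FGH+23]{FGH23}
M.~Flin, M.~Ghaffari, M.~M.~Halld\'orsson, F.~Kuhn, and A.~Nolin.
Coloring fast with broadcasts.
In \emph{SPAA}, 2023. arXiv:2304.09844.

\bibitem[FK26]{FK26}
M.~Fuchs and F.~Kuhn.
Distributed $(\Delta+1)$-coloring in $O(\sqrt\Delta+\log^*n)$ rounds.
arXiv:2610.16575, 2026.

\bibitem[GG24]{GG24}
M.~Ghaffari and C.~Grunau.
Near-optimal deterministic network decomposition and ruling set, and improved
MIS.
In \emph{FOCS}, 2024.

\bibitem[GK21]{GK21}
M.~Ghaffari and F.~Kuhn.
Deterministic distributed vertex coloring: Simpler, faster, and without network
decomposition.
In \emph{FOCS}, 2021. arXiv:2011.04511.

\bibitem[HKMT21]{HKMT21}
M.~M.~Halld\'orsson, F.~Kuhn, Y.~Maus, and T.~Tonoyan.
Efficient randomized distributed coloring in CONGEST.
In \emph{STOC}, 2021. arXiv:2012.14169.

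\bibitem[HM85]{HM85}
D.~S.~Hochbaum and W.~Maass.
Approximation schemes for covering and packing problems in image processing and
VLSI.
\emph{J. ACM}, 32(1), 1985.

\bibitem[HNT22]{HNT22}
M.~M.~Halld\'orsson, A.~Nolin, and T.~Tonoyan.
Overcoming congestion in distributed coloring.
In \emph{PODC}, 2022. arXiv:2205.14478.

\bibitem[KOSS06]{KOSS06}
K.~Kothapalli, M.~Onus, C.~Scheideler, and C.~Schindelhauer.
Distributed coloring in $\tilde O(\sqrt{\log n})$ bit rounds.
In \emph{IPDPS}, 2006.

\bibitem[Lin92]{Lin92}
N.~Linial.
Locality in distributed graph algorithms.
\emph{SIAM J. Comput.}, 21(1), 1992.

\bibitem[LW94]{LW94}
N.~Littlestone and M.~K.~Warmuth.
The weighted majority algorithm.
\emph{Inf. Comput.}, 108(2), 1994.

\bibitem[Par18]{Par18}
M.~Parter.
$(\Delta+1)$ coloring in the congested clique model.
In \emph{ICALP}, 2018. arXiv:1805.02457.

\bibitem[Pel00]{Pel00}
D.~Peleg.
\emph{Distributed Computing: A Locality-Sensitive Approach}.
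SIAM, 2000.

\bibitem[RG20]{RG20}
V.~Rozho\v{n} and M.~Ghaffari.
Polylogarithmic-time deterministic network decomposition and distributed
derandomization.
In \emph{STOC}, 2020.

\end{thebibliography}

\end{document}
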